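# Learning linear covariance models from one observation at the optimal rate, with penalty selection for multivariate functional discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time estimator of a Gaussian covariance matrix that lies in a known $d$-dimensional linear space. It is motivated by the problem of regularizing each predictor separately in discriminant analysis of multivariate functional data. From a single observation in $\mathbb R^n$, the Kullback–Leibler error is $d$ times a polylogarithmic factor. This is optimal up to that factor, and no condition is placed on the linear space. The method also maximizes the nonconcave likelihood to the same accuracy. As an application, under a Gaussian process prior, $k$ penalty parameters of optimal scoring can be tuned to within squared prediction distance $k\,\mathrm{polylog}(n)/n$ of the oracle. The predictors may have arbitrary unknown dependence, and the penalty may be a full matrix.

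## 1 Introduction

### 1.1 Background: penalties for multivariate functional data

Sun (2022) classifies subjects from $p$ curves by regressing optimal scores on the curves with a kernel penalty. One parameter controls all $p$ penalties, because tuning $p$ parameters is expensive. In the application one predictor had to be multiplied by 1000 by hand, and the thesis closes by asking for an efficient way to regularize the predictors separately.

Let $K$ be a continuous kernel on $[0,1]$, with integral operator $L_K$ and RKHS inner product $\langle\cdot,\cdot\rangle_K$. Consider the objective

$$\sum_{i}\Big(y_i-\sum_{l=1}^p\langle x_{li},\beta_l\rangle\Big)^2+s\sum_{l,l'=1}^p(\Theta^{-1})_{ll'}\langle\beta_l,\beta_{l'}\rangle_K. \tag{1}$$

Sun takes $\Theta\propto I$. A diagonal $\Theta$ gives each predictor its own penalty, and a full $\Theta$ also allows for linear recombinations of the predictors. The minimizer is $(\Theta\otimes L_K)\sum_i c_ix_i$, where $c=\Sigma(s,\Theta)^{-1}y$ and

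$$\Sigma(s,\Theta)=sI+\sum_{l,l'}\Theta_{ll'}\Sigma^{ll'},\qquad \Sigma^{ll'}_{ij}=\iint x_{li}(u)K(u,t)x_{l'j}(t)\,du\,dt.$$

We use this formula for singular $\Theta$ as well.

The minimizer is the posterior mean when $\beta$ is a Gaussian process with covariance $\Theta\otimes L_K$ and the errors are Gaussian with variance $s$. In that model $y\sim\mathcal N(0,\Sigma(s,\Theta))$. Tuning the penalty therefore means learning a linearly parametrized covariance matrix from **one** observation. We show that this can always be done in polynomial time at the parametric rate, up to logarithms.

### 1.2 Earlier work

Smoothing parameters are usually selected by local optimization of a marginal likelihood or a cross-validation score (Wahba, 1985; Wood, 2011). Tuning a single ridge penalty has only a constant statistical cost (Bellec & Yang, 2020). For several penalties, Arlot & Bach (2009) prove oracle inequalities for the global minimizer of a nonconvex criterion. Convex multiple kernel learning has fast rates under geometric conditions on the dependence between components (Koltchinskii & Yuan, 2010). Closest to our application is the work of Ignatiadis & Lolas (2020). They attain the oracle risk asymptotically under random effects, for a fixed number of groups and a well-conditioned feature covariance.

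Linear covariance models go back to Anderson (1973). Zwiernik, Uhler & Richards (2017) show that their likelihood behaves like a concave function when the number of replicates is a large multiple of the matrix dimension. To our knowledge, no earlier polynomial-time method attains error $d$, up to logarithms, in all such models from one observation.

The rest of this section collects three lemmas. Section 2 gives the estimator and the main theorem, and Section 3 applies it to discriminant analysis. The lemmas are derived in Appendix A, and the two theorems are proved in Appendices B and C.

### 1.3 Setup and notation

Let $\mathcal C$ be a compact convex subset of a $d$-dimensional space $\mathcal S$ of symmetric $n\times n$ matrices, with $I\preceq\Sigma\preceq WI$ on $\mathcal C$. We observe $y\sim\mathcal N(0,\Sigma_*)$ for an unknown $\Sigma_*\in\mathcal C$. For a failure probability $\alpha\in(0,1)$, put

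$$q=\lceil C_0\log(3nW/\alpha)\rceil,$$

where $C_0$ is a large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\|u\|_A^2=u^TAu$. Scalar functions, such as $A_+$ and $\min(A,t)$, act on eigenvalues. All projections are orthogonal. Stein's loss is

$$D(A,B)=\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-n=2\,\mathrm{KL}\big(\mathcal N(0,A)\,\|\,\mathcal N(0,B)\big).$$

### 1.4 Rationale for noisy looks and a convex fit

With many replicates, each iteration of an algorithm could use fresh data. A single Gaussian vector with unknown covariance cannot in general be split in that way (Dharamshi et al., 2024). We reveal it gradually instead.

A *look* with precision $\Lambda'\succeq0$ is the vector $\Lambda'y+(\Lambda')^{1/2}z$, where $z$ is newly drawn standard Gaussian noise. The precision may depend on earlier looks, and the first precision is positive definite. Let $\Lambda$ be the sum of the precisions so far and $h$ the sum of the looks. Define $N=\Lambda^{-1}$, $\bar y=Nh$, and

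$$\xi(\Sigma)=(N+\Sigma)^{-1}\bar y,\qquad \ell_N(\Sigma)=\bar y^T(N+\Sigma)^{-1}\bar y+\log\det(N+\Sigma).$$

The raw data correspond to $N=0$ and $\bar y=y$. In that case $\ell_0$ is the usual marginal likelihood criterion.

**Lemma 1.1** Given the looks, $y$ is Gaussian with mean $\bar y-N\xi(\Sigma_*)$ and covariance $(\Sigma_*^{-1}+\Lambda)^{-1}$.

**Lemma 1.2** After any fixed number of looks, or for the raw data, we have $\ell_N(\Sigma_*)-\min_{\mathcal C}\ell_N\le5dq$ with probability at least $1-e^{-q}$.

For $U\succ0$, replacing the log-determinant by its tangent at $U$ gives a convex program, as in Wipf & Nagarajan (2008):

$$\boxed{\operatorname{Fit}(U)\in\underset{\Sigma\in\mathcal C}{\arg\min}\ \ \bar y^T(N+\Sigma)^{-1}\bar y+\operatorname{tr}(U^{-1}\Sigma).}$$

**Lemma 1.3** For $\tilde\Sigma=\operatorname{Fit}(U)$,

$$\|\xi(\tilde\Sigma)-\xi(\Sigma_*)\|_{N+\Sigma_*}^2+\ell_N(\tilde\Sigma)-\ell_N(\Sigma_*)\le D(N+\Sigma_*,U).$$

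It therefore suffices to find some $U$ with small Stein loss.

### 1.5 Final remarks and introduction to the method

We begin with very noisy looks and repeatedly double the precision in directions where the variance appears small. The danger is that reusing $y$ hides a few directions of large variance, whose error then doubles at every stage.

Lemma 1.1 limits this danger, because such directions retain conditional variance however the earlier looks were chosen. We detect that variance by testing the squares of matrices in $\mathcal S$. The unknown conditional mean can corrupt these tests. The key step is to pass them through a positive linear map, after which they all concentrate simultaneously with relative error (Lemma B.1).

Several ingredients are borrowed. Adding noise to control data reuse comes from adaptive data analysis (Dwork et al., 2015), and the looks are a discrete form of stochastic localization (Eldan, 2013). The outer iteration resembles the private preconditioner of Kamath et al. (2019). The inner iteration uses matrix multiplicative weights, as do the robust filters of Dong, Hopkins & Li (2019).

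## 2 Linear covariance models

The algorithm uses the following parameters, which we have not tried to optimize:

$$\tau=q^{-32},\quad T=q^{33},\quad\gamma=q^{-35},\quad\rho=q^{-83},\quad\eta=q^{-85},\quad\kappa=q^{238},\quad b=q^{52}\sqrt d.$$

It runs in stages and maintains a *pilot*, which is a preliminary covariance estimate that need not lie in $\mathcal S$.

Each stage works in whitened coordinates. If $\Lambda$ is the total precision at the start of the stage, we replace $y$ by $\Lambda^{1/2}y$ and each covariance $\Sigma$ by $\Lambda^{1/2}\Sigma\Lambda^{1/2}$. The total precision becomes $I$, and Lemmas 1.1–1.3 are unchanged. We write $S$ for the whitened $\Sigma_*$ and $S_0$ for the whitened pilot.

### 2.1 Refining the pilot

**Step 1. Construction of the tests.** Let $B_1,\dots,B_{d'}$ be a Frobenius-orthonormal basis for the span of $S_0$ and the whitened $\mathcal S$, so that $d'\le d+1$. Let $\Omega_0$ project onto the eigenvectors of $\sum_aB_a^2$ with eigenvalue at most $1/(2\kappa)$. Put $E_a=\Omega_0B_a\Omega_0$ and $A_\theta=\sum_a\theta_aE_a$. Then

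$$\operatorname{rank}(I-\Omega_0)\le2\kappa d',\qquad\sum_aE_a^2\preceq\frac{I}{2\kappa},\qquad\|A_\theta\|_F\le\|\theta\|. \tag{2}$$

Define

$$\boxed{\mathcal T(X)=\sum_aE_aXE_a,\qquad\mathcal R=\sum_{i\ge0}(\kappa\mathcal T)^i,\qquad\Gamma(X)_{aa'}=\operatorname{tr}\big(X\,\mathcal R(E_aE_{a'})\big).}$$

The series converges by (2), and $\mathcal R$ is evaluated by solving a linear system.

**Step 2. Testing and fitting.** For $j=1,\dots,T$, the current total precision is $\lambda_jI$ with $\lambda_j=1+(j-1)\gamma$. Round $j$ has five parts.

(a) From the projections $F_i$ of earlier rounds, form

$$Y_j=\exp\Big(\sum_{i<j}F_i\Big),\qquad H_j=\mathcal R\Big(\sum_{a,a'}(Y_j)_{aa'}E_aE_{a'}\Big).$$

Note that $H_j=\Omega_0H_j\Omega_0$. Let $\Omega_j$ project onto the eigenvectors of $H_j$ in the range of $\Omega_0$ with eigenvalue at most 1.

(b) With $N=I/\lambda_j$, estimate the conditional mean of $y$ by $\tilde m_j=\bar y-N\xi(\operatorname{Fit}(N+S_0))$.

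(c) Take a look with precision $\gamma I$ and form $x_j=\Omega_j(y+\gamma^{-1/2}z-\tilde m_j)$.

(d) Let $F_j$ project onto the eigenvectors of $\hat\Gamma_j=\Gamma(x_jx_j^T)-\Gamma(\Omega_j)/\gamma$ with eigenvalue greater than $\tau$.

(e) With $P_j^0=S_0(I+\lambda_jS_0)^{-1}$, define the linear statistic

$$o_j(\theta)=x_j^TA_\theta x_j-\operatorname{tr}\big(\Omega_jA_\theta\Omega_j(P_j^0+I/\gamma)\big).$$

Let $\hat\theta_j$ minimize $\|\Omega_jA_\theta\Omega_j\|_F^2-2o_j(\theta)$ subject to $F_j\theta=0$ and $\|\theta\|\le b$.

**Step 3. Averaging.** Let $\Omega$ project onto the intersection of the ranges of $\Omega_1,\dots,\Omega_T$. Return $\Omega$ and

$$\hat S=\Big[\Omega\Big(S_0+\frac1T\sum_jA_{\hat\theta_j}\Big)\Omega\Big]_+.$$

### 2.2 Estimation

Start with the pilot $0$ and one look of precision $\eta I/(W\sqrt n)$. Then run $q$ stages, each as follows.

1. Whiten, and compute $(\Omega,\hat S)$ as in Section 2.1.
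2. Let $\Omega'$ project onto the eigenvectors of $\hat S$ in the range of $\Omega$ with eigenvalue at most $\eta$. Take a look with precision $\Omega'$.
3. Set the pilot to $\min(\hat S,\rho/3)$, and undo the whitening.

Let $\Lambda$ be the final total precision and $S_0$ the final pilot whitened by $\Lambda$. Put

$$U=\Lambda^{-1/2}\max(S_0,\eta/3)\Lambda^{-1/2}.$$

The algorithm returns a covariance estimate $\bar\Sigma$ and a fitted matrix $\hat\Sigma$ for smoothing:

$$\bar\Sigma=\underset{\Sigma\in\mathcal C}{\arg\min}\ D(\Sigma,U),\qquad\hat\Sigma\in\underset{\Sigma\in\mathcal C}{\arg\min}\ \ y^T\Sigma^{-1}y+\operatorname{tr}(U^{-1}\Sigma).$$

Only the last program uses $y$ other than through looks.

### 2.3 Theory

**Assumption 1.** The model is as in Section 1.3.

**Assumption 2.** A basis of $\mathcal S$ is given, and convex optimization over $\mathcal C$ takes polynomial time. This holds, for example, when $\mathcal C$ is described by linear matrix inequalities.

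Assumption 2 is used only for the running time. We treat linear algebra and convex programs as exact operations.

**Theorem 2.1** Under Assumptions 1 and 2, the algorithm uses $q^{O(1)}$ convex programs and $\mathrm{poly}(n,q)$ further operations. There is an absolute constant $C_1$ such that, for every $\Sigma_*\in\mathcal C$, with probability at least $1-\alpha$,

$$\boxed{\max\Big\{D(\Sigma_*,\bar\Sigma),\ \ \ell_0(\hat\Sigma)-\min_{\mathcal C}\ell_0,\ \ \|\hat\Sigma^{-1}y-\Sigma_*^{-1}y\|_{\Sigma_*}^2\Big\}\le d\,q^{C_1}.}$$

The proof is in Appendix B and gives $C_1=278$. The matrices spanning $\mathcal S$ may be indefinite, noncommuting or nearly dependent.

The third bound concerns smoothing. With $s=1$, the fitted values of (1) are $y-\Sigma^{-1}y$. For every fixed set of curves, the tuned fit is therefore within mean squared distance $dq^{C_1}/n$ of the Bayes fit that knows the true penalty.

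The order $d$ cannot be improved. Let $\mathcal C$ consist of the diagonal matrices whose first $d-1$ entries lie in $[1,2]$ and whose other entries equal 1. Give the free entries independent uniform priors on $\{1,2\}$. The first and third losses are sums over coordinates, and each free coordinate has the same positive Bayes risk. Hence every estimator, efficient or not, has worst-case expected loss at least a constant times $d-1$.

## 3 Multivariate functional data

### 3.1 Model setup and estimation

Let $x_1,\dots,x_n\in\mathcal L^2([0,1])^p$ come from two Gaussian classes of sizes $n_0,n_1\ge1$, with means $\mu_0,\mu_1$ and a common covariance. The optimal scores are $\tilde y_i=\sqrt{n_0/n_1}$ in class 1 and $\tilde y_i=-\sqrt{n_1/n_0}$ in class 0.

Put $\nu=\sqrt{n_0n_1}\,(\mu_1-\mu_0)/n$. Let $M$ be the total covariance operator, so that the within-class covariance is $M-\nu\otimes\nu$. Optimal scoring estimates the solution $\beta_0$ of $M\beta_0=\nu$, which is proportional to Fisher's direction.

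Let $\mathcal P$ be a $k$-dimensional space of symmetric $p\times p$ matrices. Separate penalties have $k=p$, and a full matrix penalty has $k=p(p+1)/2$.

**Assumption 3.** The operator $M$ is fixed and unknown. The function $\beta$ is a centered Gaussian process with covariance $\Theta_*\otimes L_K$ for an unknown $\Theta_*\in\mathcal P$. The direction is $\beta_0=\beta/\sqrt\omega$, where $\omega=1+\langle\beta,M\beta\rangle$.

**Assumption 4.** For a known constant $R$, we have $E\langle\beta,M\beta\rangle\le R$, and each of $p$, $\operatorname{tr}M$ and $\|\Theta_*\|$ is at most $n^R$.

The normalization by $\omega$ ensures that $M-\nu\otimes\nu$ is a covariance operator. Everything except $K$ and $R$ may vary with $n$. No eigenvalue decay rate is assumed, and the dependence among predictors is unrestricted.

As Sun (2022) notes, the residuals of optimal scoring depend on the predictors. We remove this dependence by rotating the sample.

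**Step 1. Rotation.** Let $n'=\lfloor n-n/\log n\rfloor$ and draw $Y\sim\mathcal N(0,I_{n'})$. If $\|Y\|^2>n$, return 0. Otherwise extend $Y$ to a vector in $\mathbb R^{n-1}$ of norm $\sqrt n$. Take an isometry from $\mathbf 1^\perp$ onto $\mathbb R^{n-1}$ that maps $\tilde y$ to this vector. Its first $n'$ rows form a matrix $O$ with $OO^T=I$, $O\mathbf 1=0$ and $O\tilde y=Y$. Put $X_i=\sum_jO_{ij}x_j$.

**Step 2. Tuning.** Draw $a$ with $\log a$ uniform on $[0,\log n]$. Apply Section 2 to $y=aY$, with $\alpha=1/n$ and

$$\mathcal C=\{\Sigma(s,\Theta):\ 1\le s\le n^2,\ \Theta\in\mathcal P,\ 0\preceq\Theta\preceq n^{R+2}I\},$$

where the matrices are built from the $X_i$. Write $\hat\Sigma=\Sigma(s,\Theta)$. Round $s$ and the orthonormal coordinates of $\Theta$ to multiples of $\varepsilon=n^{-2R-4}$. Then add $\varepsilon$ to $s$ and $p\varepsilon I$ to $\Theta$, and call the result $\hat\vartheta$.

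**Step 3. Fitting.** Draw $m$ uniformly from $\{n'-\lfloor n/\log n\rfloor,\dots,n'-1\}$. Let $\hat\beta$ minimize (1) on the first $m$ pairs $(X_i,Y_i)$, with $(s,\Theta)=\hat\vartheta$.

### 3.2 Theory

Let $\hat\beta_{\rm or}$ be the fit to the same $m=(1-o(1))n$ pairs with the oracle choice $(s,\Theta)=(1,\Theta_*)$. By Appendix C.1, $\sqrt\omega\,\hat\beta_{\rm or}$ is the posterior mean of $\beta$ in the regression model for the pairs $(X_i,\sqrt\omega\,Y_i)$.

**Theorem 3.1** Let $X^*$ be a new centered curve with covariance $M$, and let $E^*$ denote expectation over it. Under Assumptions 3 and 4,

$$\boxed{\min\Big\{1,\ E^*\big[\langle X^*,\hat\beta-\hat\beta_{\rm or}\rangle^2\big]\Big\}=O_p\Big(\frac{k(\log n)^{C_1+1}}{n}\Big).}$$

This is the out-of-sample metric used by Sun (2022). Up to logarithms, each penalty parameter costs as much as one ordinary regression coefficient. The proof is in Appendix C.

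### 3.3 Classification rule

A new subject is classified by thresholding the score $\sum_l\langle x_l^*,\hat\beta_l\rangle$. When $\mathcal P$ contains the diagonal matrices, changing the units of a predictor only rescales $\Theta_*$. Theorem 3.1 then holds in any units allowed by Assumption 4, so no manual rescaling is needed.

## 4 Conclusion & Discussion

Linear covariance models can be learned from one observation in polynomial time at the parametric rate, up to logarithms. Besides functional penalties, this covers variance component models and mixed models with correlated random effects, for arbitrary designs.

The result concerns rates and computability. The logarithmic exponent is far too large for practical use, and finding a simpler procedure with a small exponent remains open. The application also relies on the Gaussian process prior, and we make no claim for adversarially chosen coefficient functions.

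## Appendix A Derivations

### A.1 Lemma 1.1

Given $y$ and the past, a look $h'$ with precision $\Lambda'$ has density $\exp(h'^Ty-y^T\Lambda'y/2)$ relative to its law at $y=0$. The sequence of looks therefore has density $\exp(h^Ty-y^T\Lambda y/2)$, even when the precisions are chosen adaptively.

Multiplying by the Gaussian density of $y$ gives conditional covariance $P=(\Sigma_*^{-1}+\Lambda)^{-1}$ and conditional mean $Ph$. The stated mean follows from $P=N-N(N+\Sigma_*)^{-1}N$. ∎

### A.2 Lemma 1.2

Integrating the density in A.1 against $\mathcal N(0,\Sigma)$ gives $\exp(-\ell_N(\Sigma)/2)$ times a factor free of $\Sigma$. The same formula holds for the raw data. Thus, for each fixed $\Sigma\succ0$, the likelihood ratio $\exp\{(\ell_N(\Sigma_*)-\ell_N(\Sigma))/2\}$ has mean 1.

Take a $1/n$-net of $\mathcal C$ in operator norm with at most $(3nW)^d$ points, and add $I/n$ to each point. For every $\Sigma\in\mathcal C$, some resulting point $\Sigma'$ satisfies $\Sigma\preceq\Sigma'\preceq\Sigma+2I/n$. Since $\Sigma\succeq I$, this implies $\ell_N(\Sigma')\le\ell_N(\Sigma)+2$. By Markov's inequality and a union bound, with probability at least $1-e^{-q}$,

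$$\ell_N(\Sigma_*)-\min_{\mathcal C}\ell_N\le2d\log(3nW)+2q+2\le5dq.\qquad∎$$

### A.3 Lemma 1.3

Let $f$ be the objective defining $\operatorname{Fit}(U)$. Write $\tilde\xi=\xi(\tilde\Sigma)$ and $\xi_*=\xi(\Sigma_*)$. First-order optimality gives $\operatorname{tr}(U^{-1}(\Sigma_*-\tilde\Sigma))\ge\tilde\xi^T(\Sigma_*-\tilde\Sigma)\tilde\xi$. Therefore

$$f(\Sigma_*)-f(\tilde\Sigma)\ge\bar y^T\xi_*-\bar y^T\tilde\xi+\tilde\xi^T(\Sigma_*-\tilde\Sigma)\tilde\xi=\|\tilde\xi-\xi_*\|^2_{N+\Sigma_*}.$$

Up to an additive constant, $f(\Sigma)=\ell_N(\Sigma)+D(N+\Sigma,U)$. Since $D\ge0$, the lemma follows. ∎

## Appendix B Proof of Theorem 2.1

The standard facts (F1)–(F5) are stated in B.6. Since $C_0$ is large, $q$ exceeds any absolute constant that we need.

### B.1 Setup

The map $\mathcal R$ has the form $X\mapsto\sum_wK_wXK_w^T$, where the $K_w$ are scaled products of the $E_a$. It preserves the semidefinite order and is self-adjoint for the trace inner product. By (2), $\mathcal R(I)\preceq2I$. For $X\succeq0$ it follows that

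$$X\preceq\mathcal R(X),\qquad\operatorname{tr}\mathcal R(X)\le2\operatorname{tr}X,\qquad\mathcal R(\mathcal T(X))\preceq\mathcal R(X)/\kappa. \tag{3}$$

For any square matrix $Z$, applying Cauchy–Schwarz to $u'^T\mathcal R(Z)u=\sum_w\langle K_w^Tu',ZK_w^Tu\rangle$ gives

$$\|\mathcal R(Z)u\|^2\le2\,u^T\mathcal R(Z^TZ)u. \tag{4}$$

For $X\succeq0$, the matrix $\Gamma(X)$ is symmetric and satisfies

$$\operatorname{tr}(XA_\theta^2)\le\theta^T\Gamma(X)\theta=\operatorname{tr}(X\mathcal R(A_\theta^2))\le2\|X\|\,\|\theta\|^2. \tag{5}$$

Finally, if $A,B\succeq tI$ with $t>0$, then

$$D(A,B)\le D(A,B)+D(B,A)=\operatorname{tr}\big(B^{-1}(A-B)A^{-1}(A-B)\big)\le\|A-B\|_F^2/t^2. \tag{6}$$

### B.2 Concentration of the tests

**Lemma B.1** Let $x\sim\mathcal N(\mu,V)$, where $\mu$ is arbitrary and $\|V\|\le v:=2/\gamma$. With probability at least $1-e^{-q}$,

$$\pm\big[\Gamma(xx^T)-\Gamma(\mu\mu^T+V)\big]\preceq\tfrac12\big[\Gamma(\mu\mu^T)+\rho I\big].$$

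Proof: Put $Q=(\Gamma(\mu\mu^T)+\rho I)^{-1/2}$ and $\Psi(x)=Q\Gamma(xx^T)Q$. By (5), $\|E\Psi\|\le3v/\rho$.

Let $g\sim\mathcal N(0,V)$ be independent of $x$. The derivative of $\Psi$ in direction $g$ is $Q(Z+Z^T)Q$, where $Z_{aa'}=g^T\mathcal R(E_aE_{a'})x$. By (2)–(4),

$$E_g\|Z\theta\|^2\le v\sum_a\|\mathcal R(E_aA_\theta)x\|^2\le2v\,x^T\mathcal R\Big(A_\theta\sum_aE_a^2\,A_\theta\Big)x\le\frac v\kappa\,\theta^T\Gamma(xx^T)\theta,$$

$$E_g\|Z^T\theta\|^2\le v\sum_a\|\mathcal R(A_\theta E_a)x\|^2\le2v\,x^T\mathcal R(\mathcal T(A_\theta^2))x\le\frac{2v}\kappa\,\theta^T\Gamma(xx^T)\theta.$$

The last inequality is the reason for introducing $\mathcal R$. Since $\|Q\|^2\le1/\rho$,

$$E_g\big[(\Psi'(x)g)^2\big]\preceq\frac{6v}{\rho\kappa}\Psi(x).$$

Let $\delta=(E\|\Psi-E\Psi\|^q)^{1/q}$, which is finite. By (F3) and (F4),

$$\delta^2\le\frac{Cqv}{\rho\kappa}\Big(\delta+\frac{3v}\rho\Big)\le\frac{Cqv^2}{\rho^2\kappa}(\delta+3)=\frac{4C}q(\delta+3).$$

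Thus $\delta\le1/(2e)$. Markov's inequality gives $\|\Psi-E\Psi\|\le1/2$ with the stated probability. ∎

### B.3 The good event

Consider round $j$ of any stage, and condition on all earlier looks. Let $m_j$ be the conditional mean of $y$. By Lemma 1.1, $x_j=\mu_j+g_j$, where

$$\mu_j=\Omega_j(m_j-\tilde m_j),\qquad g_j\sim\mathcal N\big(0,\Omega_j(P_j+I/\gamma)\Omega_j\big),\qquad P_j=S(I+\lambda_jS)^{-1}.$$

Here $1\le\lambda_j\le2$, $P_j\preceq I$ and $P_j\preceq S$. Define

$$\Gamma_j=\Gamma(\mu_j\mu_j^T+\Omega_jP_j\Omega_j),\qquad\chi_{ja}=g_j^TE_ag_j-E(g_j^TE_ag_j).$$

Let $\Pi_j$ project onto the span of $E_1\mu_j,\dots,E_{d'}\mu_j$.

Apply Lemma B.1, and apply (F5) with $t=2q$ to $\Pi_j$ and to each $E_a$. With conditional probability at least $1-2e^{-q}$,

$$\tfrac12\Gamma_j-\tfrac\rho2I\preceq\hat\Gamma_j\preceq\tfrac32\Gamma_j+\tfrac\rho2I, \tag{7}$$

$$\|\chi_j\|+\|\Pi_jg_j\|\le Cq\sqrt d/\gamma=C\sqrt\tau\,b. \tag{8}$$

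We require (7) and (8) in every round. We also require Lemma 1.2 before every round and for the raw data. The total failure probability is at most $(3qT+1)e^{-q}\le\alpha$. The rest of the proof is deterministic on this event.

### B.4 Accuracy of one refinement

**Lemma B.2** Suppose that at the start of a stage

$$0\preceq S_0\preceq\rho I,\qquad\|S-S_0\|_F\le b. \tag{9}$$

Then $\operatorname{rank}(I-\Omega)\le J:=q^{164}b^2$ and $\|\hat S-\Omega S\Omega\|_F\le Cb/q^2$.

Proof: Write $\Delta=S-S_0=\sum_a\theta_a^*B_a$. Then $\|\theta^*\|\le b$ and $\Omega_j\Delta\Omega_j=\Omega_jA_{\theta^*}\Omega_j$.

*Step 1. The centering error.* With $N=I/\lambda_j$, Lemma 1.1 shows that $m_j-\tilde m_j$ is $N$ times a difference of two vectors $\xi$. Since $N^2\preceq N+S$, Lemmas 1.2 and 1.3 together with (6) give

$$\|\mu_j\|^2\le D(N+S,N+S_0)+5dq\le4b^2+5dq\le5b^2. \tag{10}$$

*Step 2. Few directions are removed.* Put $u_j=\operatorname{tr}Y_j$, so that $u_1=d'$. By (2) and (3), $H_j\succeq0$ and $\operatorname{tr}H_j\le2u_j$. Since $\Omega_jH_j\Omega_j\preceq I$, we also have $\|\Omega_jH_j\Omega_j\|_F^2\le2u_j$. Using $P_j\preceq S_0+\Delta$,

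$$\operatorname{tr}(Y_j\Gamma_j)=\mu_j^TH_j\mu_j+\operatorname{tr}(\Omega_jH_j\Omega_jP_j)\le5b^2+2\rho u_j+b\sqrt{2u_j}.$$

By (7), $\hat\Gamma_j+\rho I/2\succeq0$. Hence

$$\tau F_j\preceq\hat\Gamma_j+\tfrac\rho2I\preceq\tfrac32\Gamma_j+\rho I.$$

Now use (F2), the identity $e^{F_j}=I+(e-1)F_j$, and $\rho\le\tau/T$:

$$u_{j+1}\le u_j+\frac2\tau\big(8b^2+4\rho u_j+3b\sqrt{u_j}\big)\le\Big(1+\frac9T\Big)u_j+\frac{25Tb^2}{\tau^2}.$$

Thus $u_j\le CT^2b^2/\tau^2$ for all $j\le T+1$. Consequently

$$\operatorname{rank}(I-\Omega)\le2\kappa d'+2\sum_{j\le T}u_j\le Cq^{163}b^2\le J.$$

Moreover, $\|\sum_{j\le T}F_j\|\le\log u_{T+1}\le q$. With $f_j=\|F_j\theta^*\|$, this gives

$$\frac1T\sum_jf_j^2\le\frac{qb^2}T=\tau b^2. \tag{11}$$

*Step 3. What a passed test certifies.* If $F_j\theta=0$, then (5) and (7) imply

$$\|A_\theta\mu_j\|^2+\|A_\theta\Omega_jP_j^{1/2}\|_F^2\le\theta^T\Gamma_j\theta\le3\tau\|\theta\|^2. \tag{12}$$

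Split $\theta^*$ into $(I-F_j)\theta^*$ and $F_j\theta^*$. Apply (12) to the first part and $P_j\preceq I$ to the second. Then

$$\|\Omega_j\Delta\Omega_jP_j^{1/2}\|_F\le s_j:=\sqrt{3\tau}\,b+f_j,\qquad\frac1T\sum_js_j\le3\sqrt\tau\,b. \tag{13}$$

*Step 4. Linearizing the conditional covariance.* Let $\phi(t)=t-t/(1+\lambda_jt)$. Then

$$P_j-P_j^0=\Delta-(\phi(S)-\phi(S_0)),\qquad0\le\phi'(t)\le\min(1,4t).$$

Put $\phi_1(t)=\phi(\min(t,\sqrt\tau))$ and $Z=(\phi-\phi_1)(S)$. Because $\rho\le\sqrt\tau$, we have $(\phi-\phi_1)(S_0)=0$. By (F1),

$$\|\phi_1(S)-\phi_1(S_0)\|_F\le4\sqrt\tau\,b,\qquad\|Z\|_F\le b.$$

Also $0\preceq Z\preceq S$. By (9), at most $4b^2/\tau$ eigenvalues of $S$ exceed $\sqrt\tau$, so $\operatorname{tr}Z\le2b^2/\sqrt\tau$. On the range of $Z$, the eigenvalues of $P_j$ are at least $\sqrt\tau/3$. Therefore

$$\begin{aligned}\|\Omega_jZ\Omega_j\|_F^2&\le\operatorname{tr}(Z\Omega_jS\Omega_j)\\&\le\rho\operatorname{tr}Z+\|\Omega_j\Delta\Omega_jP_j^{1/2}\|_F\,\|P_j^{-1/2}Z\|_F\\&\le2\sqrt\tau\,b^2+\sqrt3\,\tau^{-1/4}b\,s_j.\end{aligned}$$

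Let $r_j=\|\Omega_j(P_j-P_j^0-\Delta)\Omega_j\|_F$, which is at most $4\sqrt\tau\,b+\|\Omega_jZ\Omega_j\|_F$. Jensen's inequality and (13) give

$$\frac1T\sum_jr_j\le C\tau^{1/8}b. \tag{14}$$

*Step 5. The fit.* Define the linear functional $\mathcal E_j(\theta)=o_j(\theta)-\operatorname{tr}(\Omega_jA_\theta\Omega_j\Delta)$. Expanding $x_j=\mu_j+g_j$ gives

$$\mathcal E_j(\theta)=(\mu_j+2\Pi_jg_j)^TA_\theta\mu_j+\chi_j^T\theta+\operatorname{tr}\big(\Omega_jA_\theta\Omega_j(P_j-P_j^0-\Delta)\big).$$

If $F_j\theta=0$, then (8), (10) and (12) imply $|\mathcal E_j(\theta)|\le(C\sqrt\tau\,b+r_j)\|\theta\|$.

Up to a constant, the objective in part (e) is $\|\Omega_j(A_\theta-\Delta)\Omega_j\|_F^2-2\mathcal E_j(\theta)$. Comparing $\hat\theta_j$ with the feasible point $(I-F_j)\theta^*$ yields

$$\|\Omega_j(A_{\hat\theta_j}-\Delta)\Omega_j\|_F^2\le f_j^2+4b\,(C\sqrt\tau\,b+r_j).$$

By (11) and (14), the average of the right side is at most $C\tau^{1/8}b^2=Cb^2/q^4$. The bound survives compression to the range of $\Omega$, and by convexity it survives averaging the matrices. Taking the positive part cannot increase the distance to $\Omega S\Omega\succeq0$. ∎

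### B.5 Combining the stages

*Condition (9) persists.* For symmetric $A$, put $e_t(A)=\|(A-tI)_+\|_F$. This is the distance from $A$ to $\{X:X\preceq tI\}$, so

$$e_{t+t'}(A+A')\le e_t(A)+e_{t'}(A').$$

Let $\lambda=1+T\gamma=1+q^{-2}$. With $C$ the constant of Lemma B.2, define

$$t_0=\eta,\quad t_{i+1}=\lambda t_i+\eta,\qquad a_0=0,\quad a_{i+1}=\lambda a_i+Cb/q^2.$$

For $i\le q$ we have $t_i\le4q\eta\le\rho/3$ and $a_i\le2Cb/q$.

We show by induction that after $i$ stages, both (9) and $e_{t_i}(S)\le a_i$ hold. Initially $S_0=0$ and $\|S\|_F\le\eta$, which settles $i=0$.

Suppose the claim holds after $i$ stages, and use the coordinates of the next stage. At its end the total precision is $G=\lambda I+\Omega'\preceq3I$. Up to an orthogonal change of basis, the following whitening is $A\mapsto G^{1/2}AG^{1/2}$.

The matrix $G^{1/2}SG^{1/2}$ has the same eigenvalues as $\lambda S+S^{1/2}\Omega'S^{1/2}$. The last term has the same eigenvalues as $\Omega'S\Omega'$. By Lemma B.2, this is within Frobenius distance $Cb/q^2$ of $\Omega'\hat S\Omega'\preceq\eta I$. Hence

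$$e_{t_{i+1}}(G^{1/2}SG^{1/2})\le a_{i+1}.$$

For the pilot, put $S^-=\min(S,\rho/3)$. Then

$$\|S-S^-\|_F\le a_i,\qquad\|S^--\Omega S^-\Omega\|_F\le\rho\sqrt J=b/q.$$

The new pilot $S_1=\min(\hat S,\rho/3)$ is the Frobenius projection of $\hat S$ onto the convex set $\{0\preceq X\preceq\rho I/3\}$. This set contains $\Omega S^-\Omega$, so

$$\|S_1-\Omega S^-\Omega\|_F\le\|\hat S-\Omega S^-\Omega\|_F\le Cb/q^2+a_i.$$

Together these give $\|S-S_1\|_F\le b/3$. Since $G\preceq3I$, condition (9) holds after the following whitening. This completes the induction.

*The noise level falls.* In each stage,

$$G^{-1}\preceq\tfrac12I+\tfrac12(I-\Omega'),\qquad I-\Omega'\preceq(I-\Omega)+\hat S/\eta.$$

The matrix $\Omega S\Omega-S$ has rank at most $2J$. At most $4b^2/\eta^2$ eigenvalues of $\hat S-\Omega S\Omega$ exceed $\eta/2$. Hence

$$G^{-1}\preceq\tfrac34I+\frac{S}{2\eta}+Z$$

for a symmetric $Z$ of rank at most $r:=3J+4b^2/\eta^2\le5q^{274}d$.

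Let $N_i$ be the inverse total precision after $i$ stages, in the original coordinates. We have shown that $N_{i+1}\preceq\frac34N_i+\Sigma_*/(2\eta)+Z_i$ with $\operatorname{rank}Z_i\le r$. Since $(3/4)^qN_0\preceq I/\eta$ and $I\preceq\Sigma_*$, iteration gives

$$N_q\preceq\frac3\eta\Sigma_*+Z',\qquad\operatorname{rank}Z'\le qr.$$

Thus at most $qr$ eigenvalues of the final whitened $S$ are below $\eta/3$. Because of the initial look, all its eigenvalues are at least $\eta/(W\sqrt n)$.

*The final loss.* Work in the final whitened coordinates, and put $S^+=\max(S,\eta/3)$. By (9) and (F1), $\|S^+-U\|_F\le b$. Using $S\preceq S^+$ and (6),

$$D(S,U)\le D(S^+,U)+\log\frac{\det S^+}{\det S}\le\frac{9b^2}{\eta^2}+qr\log(W\sqrt n)\le q^{277}d.$$

Stein's loss is unchanged by whitening, so this also bounds $D(\Sigma_*,U)$. First-order optimality of $\bar\Sigma$ gives

$$D(\Sigma_*,U)-D(\bar\Sigma,U)-D(\Sigma_*,\bar\Sigma)=\operatorname{tr}\big((U^{-1}-\bar\Sigma^{-1})(\Sigma_*-\bar\Sigma)\big)\ge0.$$

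This proves the first bound of Theorem 2.1. Lemmas 1.2 and 1.3 with $N=0$ bound the other two quantities by $q^{277}d+5dq\le q^{278}d$. The algorithm has $qT=q^{34}$ rounds, each with two convex programs and polynomially many matrix operations. ∎

### B.6 Auxiliary results

Here $A$ and $B$ are symmetric matrices.

**(F1)** If $\phi$ is $L$-Lipschitz on an interval containing both spectra, then $\|\phi(A)-\phi(B)\|_F\le L\|A-B\|_F$ (Bhatia, 1997).

**(F2)** The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Bhatia, 1997).

**(F3)** Let $x\sim\mathcal N(\mu,V)$ and $g\sim\mathcal N(0,V)$ be independent, and let $\Psi$ be a matrix-valued polynomial. For $t\ge1$, $E\|\Psi(x)-E\Psi(x)\|^t\le(\pi/2)^tE\|\Psi'(x)g\|^t$ (Pisier, 1986).

**(F4)** Let $Z$ be a symmetric $r\times r$ matrix with centered, jointly Gaussian entries. For $t\ge1+\log r$, $(E\|Z\|^t)^{1/t}\le C\sqrt t\,\|EZ^2\|^{1/2}$. This follows by integrating the Gaussian series bound of Tropp (2012).

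**(F5)** If $g\sim\mathcal N(0,V)$ and $t\ge1$, then $|g^TAg-\operatorname{tr}(AV)|\le Ct\|V\|\|A\|_F$ with probability at least $1-2e^{-t}$ (Rudelson & Vershynin, 2013).

## Appendix C Proof of Theorem 3.1

### C.1 Reduction to a linear covariance model

We have $x_i=\bar\mu+\tilde y_i\nu+z_i$, where $\bar\mu$ is the overall mean and the $z_i$ are independent $\mathcal N(0,M-\nu\otimes\nu)$. The rotation gives $X_i=Y_i\nu+Z_i$. Given $\beta$, the $Z_i$ are independent with that same law, and they are independent of $Y$. On the event $\|Y\|^2>n$, whose probability tends to zero, we define the $X_i$ by this formula with newly drawn $Z_i$.

Given $\beta$, the pairs $(X_i,Y_i)$ are then independent and jointly Gaussian, with

$$\operatorname{Cov}(X_i)=M,\qquad\operatorname{Cov}(X_i,Y_i)=M\beta_0,\qquad\operatorname{Var}(Y_i)=1.$$

The residual variance is $1-\langle\beta_0,M\beta_0\rangle=1/\omega$. Therefore

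$$\sqrt\omega\,Y_i=\langle X_i,\beta\rangle+e_i,$$

where $\beta$, the $X_i$ and the standard Gaussian errors $e_i$ are mutually independent.

Given these variables, $\log(a/\sqrt\omega)$ is uniform on a translate of $[0,\log n]$. We can thus couple $a/\sqrt\omega$ with a variable $a'$ that has the law of $a$ and is independent of $(\beta,X,e)$. The two differ with probability at most

$$\frac{E\log\omega}{2\log n}\le\frac{\log(1+R)}{2\log n}.$$

It suffices to analyze the responses $y_i=a'(\langle X_i,\beta\rangle+e_i)$, conditionally on $a'$. Given the curves, $y\sim\mathcal N(0,\Sigma(\vartheta_*))$ with $\vartheta_*=a'^2(1,\Theta_*)$, and $\Sigma(\vartheta_*)\in\mathcal C$.

With probability at least $1-1/n$, we have $\sum_i\|X_i\|^2\le n^{R+2}$. Theorem 2.1 then applies with $W=n^{O(1)}$ and $d\le k+1$. For large $n$, the rounding in Step 2 gives $\hat\Sigma\preceq\Sigma(\hat\vartheta)\preceq\hat\Sigma+I/n$, which raises $\ell_0$ by at most 1. Hence, with probability tending to one,

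$$\ell_0(\Sigma(\hat\vartheta))-\ell_0(\Sigma(\vartheta_*))\le O\big(k(\log n)^{C_1}\big). \tag{15}$$

Moreover, $\hat\vartheta$ lies in a deterministic set of size $n^{O(k)}$.

### C.2 Out-of-sample risk

We use the standard square-root likelihood argument. For fixed $\vartheta$, let $b_i(\vartheta)$ minimize (1) on the first $i$ pairs $(X_j,y_j)$. Under $\vartheta$, the law of $y_{i+1}$ given these pairs and $X_{i+1}$ is Gaussian with mean $\langle X_{i+1},b_i(\vartheta)\rangle$.

Let $1-h_i(\vartheta)$ be the Hellinger affinity between these laws under $\vartheta$ and $\vartheta_*$, averaged over $X_{i+1}$. Successive conditioning and $1-h\le e^{-h}$ give

$$E\exp\Big\{\tfrac14\big[\ell_0(\Sigma(\vartheta_*))-\ell_0(\Sigma(\vartheta))\big]+\sum_{i<n'}h_i(\vartheta)\Big\}\le1.$$

A union bound over the possible values of $\hat\vartheta$, combined with (15), yields $\sum_ih_i(\hat\vartheta)=O_p(k(\log n)^{C_1})$. Since $m$ is independently uniform on $\lfloor n/\log n\rfloor$ values,

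$$h_m(\hat\vartheta)=O_p\big(k(\log n)^{C_1+1}/n\big). \tag{16}$$

Two normal laws with variances $v_1,v_2$ and mean difference $t$ have affinity

$$\Big(\frac{2\sqrt{v_1v_2}}{v_1+v_2}\Big)^{1/2}\exp\Big(-\frac{t^2}{4(v_1+v_2)}\Big)\le1-c\min(1,t^2/v_1)$$

for an absolute $c>0$. To see this, use the first factor when $v_2\ge4v_1$ and the second factor otherwise.

Take $v_1$ to be the predictive variance under $\vartheta_*$. It is at most $a'^2(1+\langle X,(\Theta_*\otimes L_K)X\rangle)$, whose mean over $X\sim\mathcal N(0,M)$ is at most $a'^2(1+R)$. Thus $v_1\le4a'^2(1+R)$ with probability at least $3/4$.

Let $\delta=\|b_m(\hat\vartheta)-b_m(\vartheta_*)\|_M$. Over $X$, the mean difference $t$ is $\mathcal N(0,\delta^2)$, so $|t|\ge\delta/2$ with probability at least $0.6$. Both events hold with probability at least $0.35$. Hence, for an absolute $c'>0$,

$$h_m(\hat\vartheta)\ge c'\min\Big\{1,\frac{\delta^2}{a'^2(1+R)}\Big\}.$$

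On the coupling event, $y=aY$ and $a\ge a'$. The fit is linear in the response and depends on $(s,\Theta)$ only through $\Theta/s$. Therefore $\|\hat\beta-\hat\beta_{\rm or}\|_M=\delta/a\le\delta/a'$. Together with (16), this proves Theorem 3.1. ∎
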